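# Global Continuous Optimization with Error Bound under Hidden Switching between Smooth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the maximization of a deterministic black-box function that switches, in an arbitrary and unobserved way, among finitely many unknown models. The finite-time loss bound of the LOGO algorithm (Kawaguchi, Maruyama, & Zheng, 2016), like that of its successor SequOOL, compares the objective near a maximizer with a constant. A single kink at the maximizer therefore limits the bound to what is possible for Lipschitz functions. We replace the constant by finitely many unknown polynomials and propose a parameter-free algorithm, *Piecewise-Optimistic Global Optimization* (POGO).

Under the weaker assumption, the loss after $n$ evaluations is $\tilde O(n^{-1/d})$ when the near-optimality dimension $d$ is positive, and stretched exponential when $d=0$. The dimension is now measured at the scale of the remainder, so it can be much smaller than before. It can even be negative, in which case the loss is doubly exponentially small. For the minimum of $k$ functions of class $C^\beta$ on $[0,1]^D$, the bound improves from $\tilde O(n^{-1/D})$ to $\tilde O(n^{-\beta/D})$. Lower bounds show that the exponent $1/d$ is optimal and that the logarithmic factors and the stretching cannot be avoided. Under the original assumptions, POGO also improves the bounds of LOGO and SequOOL.

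## 1. Introduction

Many objective functions in engineering and artificial intelligence are computed by programs with branches. A design is scored by its worst performance over several scenarios, a controller opens a valve above a threshold, and a simulator changes its equations between physical regimes. Each branch may be very smooth while the objective is not. Moreover, an optimum tends to lie where several branches meet, and the optimizer is rarely told which branch produced a value.

Two approaches offer finite-time guarantees for global optimization. The approximation-based approach interpolates the objective. It attains the optimal loss $\Theta(n^{-\beta/D})$ on $C^\beta$ functions (Novak, 1988), but it needs the objective itself to be smooth. The optimistic approach (Munos, 2011; Kawaguchi et al., 2016; Bartlett, Gabillon, & Valko, 2019) tolerates kinks and needs no knowledge of the smoothness. However, it gains nothing from the smoothness of the branches.

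In this paper, we obtain both advantages at once. We weaken the smoothness assumption in the main theorem of Kawaguchi et al. (Section 2), design an algorithm for the new assumption (Section 3), and prove upper and lower bounds on the loss (Sections 4 and 5). Table 1 compares the guarantees. The first two rows are a simple by-product, showing that nothing is lost in the original setting. The other rows illustrate the main result.

| Objective | LOGO | SequOOL | POGO |
|---|---|---|---|
| Original assumptions, $d=0$ | $e^{-c\sqrt n}$ | $e^{-cn/\ln n}$ | $e^{-cn}$ |
| Original assumptions, $d>0$ | $(\frac{\ln^{c_1}n}{n})^{1/d}$, $c_1>1$ | $(\frac{\ln^2n}{n})^{1/d}$ | $(\frac{\ln n\,(\ln\ln n)^2}{n})^{1/d}$ |
| Minimum of $k$ functions in $C^\beta$, $\beta>1$ | $\tilde O(n^{-1/D})$ | as LOGO | $\tilde O(n^{-\beta/D})$ |
| The same, growth order $\alpha>\beta$ | $\tilde O(n^{-\frac{\alpha}{D(\alpha-1)}})$ | as LOGO | $\tilde O(n^{-\frac{\alpha\beta}{D(\alpha-\beta)}})$ |
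| The same, $\alpha=\beta$ | as above | as LOGO | $e^{-n^{c}}$ |
| The same, $1<\alpha<\beta$ | as above | as LOGO | $\exp(-e^{cn})$ |

*Table 1: Loss bounds up to constant factors. Growth order $\alpha$ means $f(x^*)-f(x)\ge\theta\|x-x^*\|^\alpha$ for some $\theta>0$.*

Our results concern the number of function evaluations. The constants are large and the computation between evaluations is heavy, so we make no claim about practical speed.

## 2. Global Optimization on a Black-Box Function with Hidden Switching

Let $\Omega=[0,1]^D$, and let $f:\Omega\to\mathbb R$ attain its maximum $f^*$. An algorithm chooses points one at a time and observes their exact values. Its loss after $n$ evaluations is
$$r_n=f^*-f(x^+(n)),$$
where $x^+(n)$ is the best point evaluated so far. We write $X_\epsilon=\{x\in\Omega:f(x)\ge f^*-\epsilon\}$. The symbol $\|\cdot\|$ denotes the maximum norm, and $\|\cdot\|_2$ the Euclidean norm.

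Some regularity is needed to bound the loss. The DIRECT algorithm (Jones, Perttunen, & Stuckman, 1993) was designed for Lipschitz functions with an unknown constant. Munos (2011) introduced the SOO algorithm and showed that a condition at a single point suffices. In this condition, $\ell$ is a semi-metric: it is nonnegative, symmetric, and zero exactly on the diagonal.

**Assumption 1 (Local smoothness).** For some maximizer $x^*$ and all $x\in\Omega$, we have $f^*-f(x)\le\ell(x,x^*)$.

Kawaguchi et al. (2016, Theorem 1) extended the bound for SOO to LOGO. Bartlett et al. (2019) then obtained the rates of SequOOL under a version of Assumption 1 stated directly in terms of a partition. All these rates improve as $\ell$ becomes smaller. If $f$ falls linearly in some direction from $x^*$, however, Assumption 1 excludes $\ell=b\|\cdot\|^\beta$ for every $\beta>1$.

To remove this restriction, we fix a dictionary of functions $\phi_1=1,\phi_2,\phi_3,\ldots$ from $\Omega$ to $[-1,1]$. The default is the list of all monomials in order of increasing degree.

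**Assumption 2 (Piecewise local smoothness).** There are a maximizer $x^*$, positive integers $k,m,s_0$, and *models* $p_i=\sum_{l=1}^m\xi_{il}\phi_l$ for $1\le i\le k$, such that $|f|\le s_0$, $\|\xi_i\|_2\le s_0$, and
$$p_i(x^*)\ge f^*\quad\text{for every } i,\qquad\qquad \min_{i\le k}|f(x)-p_i(x)|\le\ell(x,x^*)\quad\text{for every }x\in\Omega .$$

The algorithm knows none of $k$, $m$, $s_0$, $\ell$, or the models. For bounded $f$, Assumption 1 is the special case $k=m=1$, $p_1=f^*$. The regions where the different models apply are unrestricted and need not be measurable. In particular, $f$ may be discontinuous at every point other than $x^*$.

The condition $p_i(x^*)\ge f^*$ is automatic for a minimum of smooth functions. For other piecewise smooth functions it follows from continuity at $x^*$ (Corollary 2). It cannot be omitted. The function $\max\{-\epsilon,-\|x-x^*\|\}$ consists of $2D+1$ affine pieces, yet finding its spike takes order $\epsilon^{-D}$ evaluations.

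Several earlier methods use higher-order or piecewise structure. Local polynomial estimates have been applied to noisy global optimization of functions that are smooth everywhere (Wang, Balakrishnan, & Singh, 2018; Shekhar & Javidi, 2020). Manifold sampling (Khan, Larson, & Wild, 2018) finds stationary points when the smooth components are observed and the rule combining them is known. Lin and Zhang (2026) treat unknown pieces in convex problems with a first-order oracle.

The closest result to our doubly exponential bound is due to Gebken and Ulbrich (2026). They prove superlinear convergence for minimizing a finite maximum of smooth functions when the model order is at least the growth order. Their oracle returns higher derivatives of an active piece, whereas we observe only $f(x)$. Our polynomial bound also needs no growth condition.

## 3. Piecewise-Optimistic Global Optimization (POGO) Algorithm

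### 3.1 Predecessors: LOGO and SequOOL

A *division method* is a sequence of finite partitions of $\Omega$, indexed by the depth $h\ge0$. The only cell of depth $0$ is $\Omega$. Each cell is the union of at most $K$ cells of the next depth and contains a designated center. We write $\omega_h^*$ for the cell of depth $h$ containing $x^*$.

LOGO groups $w$ consecutive depths into a superset, and SOO is the case $w=1$. An iteration visits the supersets from shallow to deep. In each one, it divides the cell with the best center value, provided that this value exceeds those of the cells divided earlier in the iteration. SequOOL visits each depth only once and divides a prescribed number of its best cells. This number is nonincreasing in the depth.

Both algorithms judge a cell by its center. Under Assumption 2, the center of $\omega_h^*$ can be much worse than $\ell$ suggests. POGO therefore represents a cell by the outcome of a short adaptive search, which we call a *probe*.

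### 3.2 Description of POGO

**Probes.** A probe has positive integer parameters $k,m,s$ and real parameters $0<\sigma\le1$ and $\tau\ge2$. Set
$$\Lambda=(1+\tau)^{m+1},\qquad L=\Big\lceil\log_\tau\frac{m+s}{\sigma}\Big\rceil,\qquad T=(kL+k+1)^{km+2}.\tag{1}$$
We encode a point $x$ and a value $y$ as
$$\Phi(x,y)=(\phi_1(x),\ldots,\phi_m(x),y)\in\mathbb R^{m+1}.$$

A finite family of vectors $(u_i)$ *supports* a vector $z$ if
$$\Big\|z-\sum_ic_iu_i\Big\|_2\le\sigma\quad\text{for some coefficients with }\sum_i|c_i|\le\Lambda .$$
A list of vectors *explains* $z$ if, for every coloring of the list with $k$ colors, some color class supports $z$. The colors stand for the unknown assignment of observations to models.

On a nonempty set $E\subseteq\Omega$, the probe performs the following steps for $t=1,\ldots,T$ and returns the best point it has evaluated.

1. For $x\in E$, let $F_t(x)$ be the infimum of the set
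$$\{s\}\cup\{y\in[-s,s]:\ (z_1,\ldots,z_{t-1})\text{ explains }\Phi(x,y)\}.$$
2. Choose $x_t\in E$ with $F_t(x_t)\ge\sup_EF_t-\sigma$.
3. Evaluate $f(x_t)$ and set $z_t=\Phi(x_t,f(x_t))$.

The probe thus goes where the lowest explained value is highest. The value it observes there is either good or unexplained, and we will show that it cannot be unexplained at every step. The probe never has to identify the models or their regions. Describing a nonsmooth function through features of its graph is related to the approximation method of Marx, Pauwels, Weisser, Henrion, and Lasserre (2021).

**Configurations.** A configuration specifies depths $0=h_0<h_1<\cdots$ and, for each stage $j\ge0$, a probe using at most $T_j$ evaluations.

In the *center configuration*, $h_j=j$ and $T_j=K$. At stage $j$, its probe evaluates the centers of the depth-$(j+1)$ cells contained in $E$ and returns the best one.

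Every other configuration consists of positive integers $(k,m,s)$ and a mode. It uses the probe above with $\sigma_j=2^{-sh_j}$ and the following choices:

- *Short mode:* $h_j=j$ and $\tau_j=2$.
- *Long mode:* $h_{j+1}=h_j+1+\lfloor h_j/s\rfloor$ and $\tau_j=2^{1+h_j/s}$.

We denote the corresponding quantities in (1) by $\Lambda_j,L_j,T_j$. We fix an enumeration $\iota=1,2,\ldots$ of all configurations, with the center configuration first.

**Runs.** A run is a triple $(\iota,a,a')$ of positive integers. It uses configuration $\iota$ and width $W=2^a$. Starting from $\mathcal B_0=\{\Omega\}$, it performs the following steps for $j=0,\ldots,2^{a'}-1$.

1. Set $\mathcal B_{j+1}=\varnothing$. For each $\omega\in\mathcal B_j$, set $E_\omega=\omega$ and probe $E_\omega$ to obtain a representative $x_\omega$.
2. Repeat the following $W$ times, or until every $E_\omega$ is empty:
   - Among the nonempty sets $E_\omega$, select one with the largest $f(x_\omega)$.
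   - Remove from $E_\omega$ the cell of depth $h_{j+1}$ containing $x_\omega$, and add that cell to $\mathcal B_{j+1}$.
   - If $E_\omega$ is still nonempty, probe it again to obtain a new $x_\omega$.

A stage uses at most $2W$ probes. Hence the run uses at most
$$U(\iota,a,a')=2^{a+a'+1}\max_{j<2^{a'}}T_j$$
evaluations. Its *price* is $\iota^2\min(a,a')^2\,U(\iota,a,a')$.

**The algorithm.** POGO executes all runs in order of nondecreasing price. Only finitely many runs lie below any given price, so this order is well defined. POGO needs no budget and no information about $f$.

The depth-by-depth search follows SequOOL, and combining many instances to handle unknown parameters follows Grill, Valko, and Munos (2015). The increment $h_{j+1}-h_j$ plays the role of LOGO's $w$. In the long mode, the cells shrink on a preset superlinear schedule, as do the trust regions of Gebken and Ulbrich (2026).

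## 4. Theoretical Results: Finite-Time Loss Bounds

We begin with an arbitrary division method, dictionary, and semi-metric. We then specialize to trisection and polynomial models.

### 4.1 Analysis for a General Division Method

Our first lemma limits the number of consecutive unexplained observations. Its role resembles that of the eluder dimension (Russo & Van Roy, 2013). The proof combines the pivot argument of Ramsey theory (Erdős & Rado, 1952) with the sorting of points by their distance to a span, a device from coresets for projective clustering (Edwards & Varadarajan, 2005).

**Lemma 1.** Let $\Lambda,L,T$ be as in (1), and let $z_1,\ldots,z_T\in\mathbb R^{m+1}$ satisfy $\|z_t\|_2\le m+s$. Then some $z_t$ is explained by $(z_1,\ldots,z_{t-1})$.

*Proof.* Suppose not. For each $t$, fix a coloring $\chi_t:\{1,\ldots,t-1\}\to\{1,\ldots,k\}$ in which no color class supports $z_t$.

Define the *level* of a number in $[0,m+s]$ as the least integer $l\ge0$ for which the number is at most $\sigma\tau^l$. There are at most $L+1$ levels. Two numbers with the same positive level are within a factor $\tau$ of each other. All distances in this proof are Euclidean. Put $Q=k(L+1)+1$, so that $T=Q^{km+2}$.

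*Selecting pivots.* We construct index sets $I_0\supset I_1\supset\cdots\supset I_{km+1}$ with $|I_i|\ge Q^{km+1-i}$. Let $I_0$ be a largest set of indices on which $\|z_t\|_2$ has a common level. Then $|I_0|\ge T/(L+1)\ge Q^{km+1}$.

Given $I_{i-1}$, let $t_i=\min I_{i-1}$ and call $z_{t_i}$ the $i$th pivot. The earlier pivots have already been assigned colors. Label each $t\in I_{i-1}\setminus\{t_i\}$ with two items:

- the color $c=\chi_t(t_i)$;
- the level of the distance from $z_t$ to the span of $z_{t_i}$ and the earlier pivots of color $c$.

Let $I_i$ consist of the indices with a most frequent label, and assign the color in that label to the $i$th pivot. There are at most $Q-1$ labels, so
$$|I_i|\ge\frac{Q^{km+2-i}-1}{Q-1}\ge Q^{km+1-i}.$$

Choose $t\in I_{km+1}$ and put $z=z_t$. Among the $km+1$ pivots, some color occurs at least $m+1$ times. Let $u_1,\ldots,u_{m+1}$ be the first $m+1$ pivots of that color, in order. Since $t$ belongs to every $I_i$, they lie in one color class of $\chi_t$.

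Put $V_i=\operatorname{span}(u_1,\ldots,u_i)$ and $V_0=\{0\}$. By construction, for every $1\le i\le m+1$,
$$u_i,\ u_{i+1},\ \ldots,\ u_{m+1},\ z\quad\text{have distances to }V_{i-1}\text{ of the same level.}\tag{2}$$

*Showing that these pivots support $z$.* Let $q$ be the least index with $\operatorname{dist}(z,V_q)\le\sigma$. Such a $q\le m+1$ exists. Indeed, if the inequality fails for $q=0,\ldots,m$, then (2) shows that $u_1,\ldots,u_{m+1}$ are linearly independent, and so $V_{m+1}=\mathbb R^{m+1}$.

For $i\le q$, the common level in (2) is positive. Thus $\Delta_i=\operatorname{dist}(u_i,V_{i-1})>0$. Let $e_1,\ldots,e_q$ be the Gram–Schmidt orthonormalization of $u_1,\ldots,u_q$. By (2),
$$|\langle v,e_i\rangle|\le\operatorname{dist}(v,V_{i-1})\le\tau\Delta_i\qquad\text{for }v\in\{u_{i+1},\ldots,u_q,z\}.$$
Write the orthogonal projection of $z$ onto $V_q$ as $\sum_{i\le q}c_iu_i$. Taking the inner product with $e_i$ gives
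$$\langle z,e_i\rangle=c_i\Delta_i+\sum_{l>i}c_l\langle u_l,e_i\rangle .$$
Therefore $|c_i|\le\tau(1+\sum_{l>i}|c_l|)$. Downward induction on $i$ yields $1+\sum_i|c_i|\le(1+\tau)^q\le\Lambda$. The projection is within $\sigma$ of $z$, so a color class of $\chi_t$ supports $z_t$. This is a contradiction. ∎

Next, we show that a probe is accurate up to the remainder of the models, however steep the models are.

**Lemma 2.** Let Assumption 2 hold, and let $s\ge s_0$. Suppose that $x^*\in E$ and that $\ell(x,x^*)\le\delta$ on $E$. Then the probe with parameters $(k,m,s,\sigma,\tau)$ returns a point of value at least
$$f^*-\Lambda\delta-(s+2)\sigma .$$

*Proof.* Color each observation $z_t$ with an index $i$ such that $|f(x_t)-p_i(x_t)|\le\delta$. The linear functional $\pi_i(z)=\langle(\xi_i,-1),z\rangle$ has norm at most $s+1$ and satisfies $\pi_i(\Phi(x,y))=p_i(x)-y$. In particular, $|\pi_i|\le\delta$ on the observations of color $i$.

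Suppose that $(z_1,\ldots,z_{t-1})$ explains $\Phi(x^*,y)$. Then the class of some color $i$ supports this vector, and hence
$$f^*-y\le p_i(x^*)-y=\pi_i(\Phi(x^*,y))\le\Lambda\delta+(s+1)\sigma .$$
Since also $s\ge f^*$, we obtain $F_t(x^*)\ge f^*-\Lambda\delta-(s+1)\sigma$ for every $t$.

We have $\|z_t\|_2\le\sqrt{m+s^2}\le m+s$. By Lemma 1, some $z_t$ is explained by its predecessors. For this $t$, since $f(x_t)\in[-s,s]$,
$$f(x_t)\ge F_t(x_t)\ge F_t(x^*)-\sigma .$$
This proves the claim. ∎

The next two lemmas concern the runs and their order.

**Lemma 3.** Consider a run of width $W$ that includes stages $0,\ldots,J$. Suppose that numbers $\epsilon_0,\ldots,\epsilon_J$ satisfy the following conditions.

1. At each stage $j\le J$, every probe of a set containing $x^*$ returns a point of $X_{\epsilon_j}$.
2. At each stage $j<J$, fewer than $W$ cells of depth $h_{j+1}$ contain a representative from that stage lying in $X_{\epsilon_j}$.

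Then the run evaluates a point of $X_{\epsilon_J}$.

*Proof.* We prove by induction that $\omega^*_{h_j}\in\mathcal B_j$ for $j\le J$. This holds for $j=0$.

Suppose that it holds for some $j<J$, but that $\omega^*_{h_{j+1}}$ is never added to $\mathcal B_{j+1}$. Then one of the sets $E_\omega$ contains $x^*$ throughout stage $j$, and its representative always lies in $X_{\epsilon_j}$. The stage therefore makes all $W$ selections, and every selected representative lies in $X_{\epsilon_j}$. These representatives belong to $W$ distinct cells of depth $h_{j+1}$, contrary to condition 2.

Finally, apply condition 1 to the first probe of $\omega^*_{h_J}$. ∎

**Lemma 4.** POGO completes a run of price $\Pi$ within its first $11\Pi$ evaluations.

*Proof.* Fix $\iota$ and $\mu=\min(a,a')$. The corresponding runs form two sequences, one with $a=\mu$ and one with $a'=\mu$. Along each sequence, $U$ at least doubles at every step. Those runs whose price is at most $\Pi$ satisfy $U\le\Pi/(\iota\mu)^2$, so together they use at most $4\Pi/(\iota\mu)^2$ evaluations. Summing over $\iota$ and $\mu$ gives $4(\pi^2/6)^2\Pi<11\Pi$. ∎

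To state the main theorem, let $\mathcal N_h(\epsilon)$ be the number of depth-$h$ cells that meet $X_\epsilon$.

We also recall the hypotheses of Theorem 1 of Kawaguchi et al. (2016), which we call the *original assumptions*. They consist of Assumption 1 and the following conditions.

- There is a positive nonincreasing function $\delta$ such that $\ell(x,c)\le\delta(h)$ whenever $x$ lies in a depth-$h$ cell with center $c$.
- For some $\nu>0$, each depth-$h$ cell contains the $\ell$-ball of radius $\nu\delta(h)$ around its center.
- For every $\epsilon>0$, at most $C\epsilon^{-d}$ disjoint $\ell$-balls of radius $\nu\epsilon$ can be centered in $X_\epsilon$. Here $d\ge0$ is the near-optimality dimension.

**Theorem 1.** For a configuration $\iota$, an integer $J\ge1$, and a real number $M\ge1$, define
$$n(\iota,J,M)=88\,\iota^2MJ\,\log_2^2\!\big(2\min\{M,J\}\big)\max_{j<2J}T_j .$$

**(i)** Let Assumption 2 hold, and suppose that $\ell(x,x^*)\le\delta(h)$ for all $h$ and all $x\in\omega_h^*$. Let $\iota$ be a configuration $(k,m,s)$ of either mode with $s\ge s_0$, and put
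$$\epsilon_j=\Lambda_j\delta(h_j)+(s+2)2^{-sh_j}.$$
If $M\ge\max_{j<J}\mathcal N_{h_{j+1}}(\epsilon_j)$, then POGO satisfies
$$r_n\le\epsilon_J\qquad\text{for all }n\ge n(\iota,J,M).$$

**(ii)** Under the original assumptions, POGO satisfies
$$r_n\le\delta(J+1)\qquad\text{for all }n\ge n\big(1,J,C\delta(J)^{-d}\big).$$

*Proof.* Choose positive integers $a,a'$ with $M<2^a\le2M$ and $J<2^{a'}\le2J$. The run $(\iota,a,a')$ has width greater than $M$ and includes stages $0,\ldots,J$. Its price is at most $n(\iota,J,M)/11$. By Lemma 4, it is completed within $n(\iota,J,M)$ evaluations. It remains to verify the conditions of Lemma 3.

For (i), a set probed at stage $j$ that contains $x^*$ is a subset of $\omega^*_{h_j}$. Lemma 2 therefore gives condition 1. The definition of $\mathcal N$ gives condition 2.

For (ii), take $\iota=1$, $\epsilon_j=\delta(j+1)$, and $M=C\delta(J)^{-d}$. A set probed at stage $j$ that contains $x^*$ also contains $\omega^*_{j+1}$. By Assumption 1, the center of that cell lies in $X_{\epsilon_j}$, which gives condition 1.

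In this configuration, the representatives are centers of depth-$(j+1)$ cells. The balls of radius $\nu\epsilon_j$ around such centers are disjoint. Hence at most $C\epsilon_j^{-d}\le M$ of these centers lie in $X_{\epsilon_j}$ when $j<J$. This gives condition 2 and also shows that $M\ge1$. ∎

Part (i) is the extension announced in the introduction. Part (ii) yields the first two rows of Table 1, under the same form of $\delta$ that Kawaguchi et al. use for their explicit rates.

**Corollary 1.** Let the original assumptions hold with $\delta(h)=c\gamma^{h/D}$ and $0<\gamma<1$.

- If $d=0$, put $n_0=88KC\log_2^2(2C)$. Then $r_n\le c\gamma^{n/(n_0D)}$ for all $n\ge n_0$.
- If $d>0$, then $r_n=O\big((\ln n\,(\ln\ln n)^2/n)^{1/d}\big)$.

*Proof.* For $d=0$, take $J=\lfloor n/n_0\rfloor$ in Theorem 1(ii). For $d>0$ and large $n$, take the largest $J$ such that $n\ge88KC\delta(J)^{-d}J\log_2^2(2J)$. Then $J=O(\ln n)$, and maximality gives
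$$\delta(J+1)^d<88KC(J+1)\log_2^2(2J+2)/n .$$
Theorem 1(ii) completes the proof. ∎

### 4.2 Analysis for Trisection and Polynomial Models

From now on, the dictionary consists of the monomials. Cells are cut into three equal parts along coordinates $1,\ldots,D$ in cyclic order, as in LOGO, and each boundary point is assigned to one adjacent cell. We take
$$\ell(x,y)=b\|x-y\|^\beta,\qquad b,\beta>0 .$$
Using another norm only changes $b$.

**Definition 1 (Signed near-optimality dimension).** We say that $f$ has near-optimality dimension at most $d\in\mathbb R$, with constant $C$, if for every $0<\epsilon\le1$ the set $X_\epsilon$ can be covered by

- at most $C\epsilon^{-d}$ cubes of side $\epsilon^{1/\beta}$, when $d\ge0$;
- at most $C$ cubes of side $\epsilon^{1/\beta-d/D}$, when $d<0$.

For $d\ge0$, this is the usual notion up to the value of $C$. Every function has dimension at most $D/\beta$, with $C=2^D$. Negative values cannot occur under Assumption 1, because $X_\epsilon$ then contains an $\ell$-ball of radius $\epsilon$. They do occur under Assumption 2.

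Let $\mathcal F$ be the class of functions satisfying Assumption 2 and Definition 1 with given values of $D,k,m,s_0,b,\beta,C,d$.

**Theorem 2.** There are constants $A,c>0$, depending only on the parameters of $\mathcal F$, such that for all $f\in\mathcal F$ and $n\ge2$, POGO satisfies
$$r_n\le\begin{cases}A\,\big((\ln n)^{km+4}/n\big)^{1/d}&\text{if }d>0,\\[2pt] A\exp\big(-c\,n^{1/(km+3)}\big)&\text{if }d=0,\\[2pt] A\exp(-e^{cn})&\text{if }d<0.\end{cases}$$

*Proof.* All implicit constants depend only on the parameters of $\mathcal F$. Since $r_n\le2s_0$, it suffices to consider large $n$.

Put $\rho_h=3^{-h/D}$. The sides of a depth-$h$ cell lie between $\rho_h/3$ and $3\rho_h$. We may therefore take $\delta(h)=b(3\rho_h)^\beta$. Moreover,
$$\text{a cube of side }\lambda\text{ meets at most }(3\lambda/\rho_h+2)^D\text{ cells of depth }h.\tag{3}$$
We will choose $s\ge\max\{s_0,2\beta\}$, which ensures $2^{-sh}\le\rho_h^\beta$.

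*The case $d\ge0$.* Use the short mode with a fixed such $s$. Then $\Lambda_j=3^{m+1}$, so $\epsilon_j\le A_1\rho_j^\beta$ for a constant $A_1$. Also $L_j=O(j+1)$, and hence $T_j=O((j+1)^{km+2})$.

If $A_1\rho_j^\beta\le1$, then Definition 1 and (3) give
$$\mathcal N_{j+1}(\epsilon_j)\le\mathcal N_{j+1}(A_1\rho_j^\beta)=O(\rho_j^{-\beta d}).$$
Otherwise $j=O(1)$, and the same estimate follows by counting all cells.

For $d=0$, Theorem 1(i) applies with $M=O(1)$. It gives $r_n\le A_1\rho_J^\beta$ whenever $n\ge A_2J^{km+3}$, for a constant $A_2$. This is the second bound.

For $d>0$, the same conclusion holds whenever $n\ge A_2J^{km+4}\rho_J^{-\beta d}$, because $\log_2^2(2J)=O(J)$. The largest such $J$ is $O(\ln n)$, and maximality gives $\rho_{J+1}^{\beta d}<A_2(J+1)^{km+4}/n$. Since $\rho_J\le3\rho_{J+1}$, the first bound follows.

*The case $d<0$.* Choose $\eta\in(0,\beta)$ so small that
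$$(\beta-\eta)(1/\beta-d/D)\ge1+\eta .$$
Use the long mode with a fixed integer $s\ge\max\{s_0,2\beta,D(m+1)/\eta\}$. Then
$$L_j=\Big\lceil\frac{\log_2(m+s)+sh_j}{1+h_j/s}\Big\rceil=O(1),\qquad \Lambda_j\le3^{m+1}2^{(m+1)h_j/s}\le3^{m+1}\rho_{h_j}^{-\eta}.$$
Thus $T_j=O(1)$ and $\epsilon_j\le A_1\rho_{h_j}^{\beta-\eta}$ for a constant $A_1$.

When this last bound is at most $1$, the set $X_{\epsilon_j}$ is covered by at most $C$ cubes of side $O(\rho_{h_j}^{1+\eta})$. Since $h_{j+1}\le(1+\eta)h_j+1$, this side is $O(\rho_{h_{j+1}})$. By (3), $\mathcal N_{h_{j+1}}(\epsilon_j)=O(1)$. For the remaining $j$, we have $h_{j+1}=O(1)$, so the same estimate holds.

Theorem 1(i) therefore applies with $M=O(1)$ and $J=\lfloor n/A_2\rfloor$, for a constant $A_2$. Finally, $h_1=1$ and $h_{j+1}\ge(1+1/s)h_j$. Hence $h_J\ge(1+1/s)^{J-1}$, and $r_n\le A_1\rho_{h_J}^{\beta-\eta}$ gives the third bound. ∎

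We now apply the theorem to piecewise smooth objectives. Here $C^\beta$ is the Hölder class of functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$.

**Corollary 2.** Let $g_1,\ldots,g_k\in C^\beta(\Omega)$, and suppose that one of the following holds.

1. $f=\min_ig_i$.
2. $f$ is bounded, $f$ is continuous at a global maximizer $x^*$, and $f(x)\in\{g_1(x),\ldots,g_k(x)\}$ for all $x$ near $x^*$.

Then POGO has loss $\tilde O(n^{-\beta/D})$. In case 1, the bound is uniform over $g_i$ in the unit ball of $C^\beta$. If, in addition, $f^*-f(x)\ge\theta\|x-x^*\|^\alpha$ on $\Omega$ for some $\theta,\alpha>0$, then Theorem 2 applies with
$$d=D(1/\beta-1/\alpha).$$

*Proof.* Let $p_i$ be the Taylor polynomial of $g_i$ at $x^*$ of degree $\lceil\beta\rceil-1$. Then $|g_i(x)-p_i(x)|\le b\|x-x^*\|^\beta$. The constant $b$ and the coefficients of $p_i$ are bounded in terms of $D$, $\beta$, and the norms of the $g_i$.

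In case 1, $p_i(x^*)=g_i(x^*)\ge f^*$ for every $i$, so Assumption 2 holds. In case 2, continuity shows that a function $g_i$ with $g_i(x^*)\ne f^*$ does not agree with $f$ at any point of a small neighborhood of $x^*$. Discard these functions. Assumption 2 then holds in that neighborhood. Increasing $b$ extends it to $\Omega$, since $f$ and the models are bounded. The first claim is now Theorem 2 with $d=D/\beta$.

Under the growth condition, $X_\epsilon$ lies in a cube of side $2(\epsilon/\theta)^{1/\alpha}$. Subdividing this cube verifies Definition 1 with the stated $d$. ∎

The rate $n^{-\beta/D}$ is already optimal for a single $C^\beta$ function (Novak, 1988). Taking the minimum of finitely many such functions therefore costs at most logarithmic factors, even when only that minimum is observed.

## 5. Theoretical Results: Lower Bounds

### 5.1 Limitation of the Predecessors

We first show that the rate $n^{-1/D}$ is a real limitation of the earlier algorithms, which no sharper analysis can remove. For $0<\epsilon<1$, define
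$$f_\epsilon(x)=\begin{cases}-\|x\|&\text{if }x_1<1/3,\\-\epsilon&\text{if }x_1\ge1/3.\end{cases}$$

**Proposition 1.** With trisection, each of SOO, LOGO (with any parameters), and SequOOL has worst-case loss at least $(9n)^{-1/D}/7$ over the family $\{f_\epsilon\}$. The worst-case loss of POGO over this family is $O(n^{-q})$ for every $q>0$.

*Proof.* For every $\beta>0$, Assumption 2 holds with $x^*=0$, $b=3^\beta$, and the models $-x_1,\ldots,-x_D$, uniformly in $\epsilon$. Theorem 2 with $d=D/\beta$ proves the second claim.

For the first claim, put $H=\lceil\log_3n\rceil+1$ and $\epsilon=\rho_H/7\ge(9n)^{-1/D}/7$. Call a cell *flat* if its center has $x_1\ge1/3$. The root is flat, and there are $2\cdot3^{h-1}$ flat cells at depth $h\ge1$. In particular, there are more than $n$ at depth $H$. Every non-flat cell of depth at most $H$ has center value at most $-\rho_H/6<-\epsilon$. It therefore suffices to show that no non-flat cell of depth $H$ is divided.

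An iteration of LOGO does not divide a cell if, at the start of the iteration, an undivided cell of no greater depth has a larger value. Within $n$ evaluations, the flat cells of depth $H$ cannot all be divided. Hence every iteration starts with an undivided flat cell of depth at most $H$. This proves the claim for LOGO and SOO.

For SequOOL, let $B_h\le n$ be its nonincreasing quota at depth $h$. Let $A_h$ be the number of flat cells available at that depth. Flat cells are preferred up to depth $H$, so $A_1=2$ and $A_{h+1}=3\min\{A_h,B_h\}$ for $h<H$. By induction, $A_h\ge\min\{2\cdot3^{h-1},B_h\}$. Thus $A_H\ge B_H$, and only flat cells are divided at depth $H$. ∎

### 5.2 Limitation of All Algorithms

For $d\ge0$, Theorem 2 shows that $\epsilon^{-d}$ times a power of $\ln(1/\epsilon)$ evaluations suffice to reach loss $\epsilon$. The factor $\epsilon^{-d}$ is familiar from lower bounds without switching (see, e.g., Fiegel, Gabillon, & Valko, 2020). We show that switching also forces a power of the logarithm, even if the class is known. The use of exponentially spaced points is related to the coreset lower bound of Har-Peled (2004).

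**Theorem 3.** Let $\beta>2$, let $\kappa\ge0$ be an integer with $D'=D-2\kappa\ge1$, and let $0\le d\le D'/\beta$. Let $\mathcal F$ be the class with $k=3\kappa+1$ models of degree at most two, $s_0=2$, $b=8^\beta$, and $C=2^{D+1}$. There is a constant $c>0$ such that the following holds for all sufficiently small $\epsilon$. If
$$n\le c\,\epsilon^{-d}\Big(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)^{\kappa},$$
then every algorithm, possibly randomized, has $\Pr(r_n\ge\epsilon)\ge1/2$ on some $f\in\mathcal F$.

*Proof.* We construct many functions in $\mathcal F$ that differ from a common base function on nearly disjoint sets. Put
$$r=\tfrac12\epsilon^{1/\beta},\quad N=\Big\lfloor\frac{c_1\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big\rfloor,\quad M=N^\kappa,\quad\lambda=M^\beta,\quad\Gamma=2\lambda^2,\quad\eta=r^2\Gamma^{-N}.$$
We have $\ln\Gamma^N=N(\ln2+2\beta\kappa\ln N)$. Since $\beta>2$, we can fix $c_1>0$ so small that $4\Gamma^N\le\epsilon^{2/\beta-1}$ for all small $\epsilon$. This inequality says that $\epsilon\le\eta$.

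*The base function.* Write $x=(u,\bar u,v)$, with $u,\bar u\in[0,1]^\kappa$ and $v\in[0,1]^{D'}$. Put $\zeta=1-\beta d/D'\in[0,1]$ and
$$G(x)=\max\{0,\|u\|,\|\bar u\|,\|v\|^{1/\zeta}\}.$$
The last term is omitted if $\zeta=0$, and the middle terms are omitted if $\kappa=0$. Define
$$q_j(x)=\epsilon\Big(1-\frac{u_j\bar u_j}{\eta}\Big),\qquad f_0=\min\{-\epsilon,\,-G^\beta,\,q_1,\ldots,q_\kappa\}.$$

*The hidden maximizers.* Let $R=(2r)^\zeta$. The cube $[0,R/2]^{D'}$ contains
$$P=\lfloor\epsilon^{-d/D'}\rfloor^{D'}\ge2^{-D}\epsilon^{-d}$$
disjoint open cubes of side $r$, which we call blocks. Number the elements $t$ of $\{1,\ldots,N\}^\kappa$ as $o(t)=0,\ldots,M-1$.

For each block $B$ and each $t$, define $x^*=(u^*,\bar u^*,v^*)$ as follows. Set
$$u_j^*=r\Gamma^{-t_j},\qquad\bar u_j^*=r\Gamma^{t_j-N},$$
so that $u_j^*\bar u_j^*=\eta$. Let $v^*$ be the center of $B$, shifted along the first axis by $r\,(o(t)/(2M)-1/4)$. Then $v^*$ is at distance at least $r/4$ from the complement of $B$. Define
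$$S'=\{x: v\in B,\ |v_1-v_1^*|<r/(4M)\},$$
$$S''=\{x: v\in B,\ \text{and }u_j\bar u_j<2\eta,\ u_j>u_j^*/\lambda,\ \bar u_j>\bar u_j^*/\lambda\text{ for all }j\}.$$
Let $f(x)=-\|x-x^*\|^\beta$ on $S=S'\cup S''$, and let $f=f_0$ elsewhere. Then $-1\le f\le0$ and $f(x^*)=f^*=0$.

*Verification of Assumption 2.* We use the $3\kappa+1$ models
$$0,\qquad q_j,\qquad\epsilon(u_j/u_j^*-1),\qquad\epsilon(\bar u_j/\bar u_j^*-1)\qquad(1\le j\le\kappa).$$
All of them vanish at $x^*$. Each has at most two nonzero coefficients, and these lie in $[-1,1]$ because $\epsilon\le\eta\le\min\{u_j^*,\bar u_j^*\}$. On $S$, the zero model is within $\ell(x,x^*)$ of $f$. For $x\notin S$, one of the following cases applies.

1. $f_0(x)=q_j(x)$ for some $j$. That model is then exact at $x$.
2. $f_0(x)=-G(x)^\beta$, so that $G(x)\ge2r$. If $G(x)$ equals $\|u\|$ or $\|\bar u\|$, then $\|x-x^*\|\ge G(x)-r\ge G(x)/2$. Otherwise $\|v\|\ge R\ge2\|v^*\|$, and $\|x-x^*\|\ge\|v\|/2\ge G(x)/2$. In both cases the zero model suffices.
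3. $f_0(x)=-\epsilon$ and $v\notin B$. Then $\ell(x,x^*)\ge8^\beta(r/4)^\beta=\epsilon$, and the zero model suffices.
4. $v\in B$, $f_0(x)=-\epsilon$, and $q_j(x)>-\epsilon$ for all $j$. Then $u_j\bar u_j<2\eta$ for all $j$. Since $x\notin S''$, some $j$ satisfies $u_j\le u_j^*/\lambda$ or $\bar u_j\le\bar u_j^*/\lambda$. The corresponding affine model is within $\epsilon/\lambda$ of $-\epsilon$. Since $x\notin S'$, we have $\ell(x,x^*)\ge8^\beta(r/(4M))^\beta=\epsilon/\lambda$.

*Verification of Definition 1.* For $0<\epsilon'\le1$,
$$X_{\epsilon'}\subseteq\{x:\|x-x^*\|^\beta\le\epsilon'\}\cup\{x:G(x)^\beta\le\epsilon'\}.$$
The first set is covered by $2^D$ cubes of side $\epsilon'^{1/\beta}$. The second is the box $[0,\epsilon'^{1/\beta}]^{2\kappa}\times[0,\epsilon'^{\zeta/\beta}]^{D'}$, which is covered by $\lceil\epsilon'^{-d/D'}\rceil^{D'}\le2^D\epsilon'^{-d}$ such cubes. Hence $f\in\mathcal F$.

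*Counting.* The sets $S'$ belonging to different pairs $(B,t)$ are disjoint. On $S''$ we have $u_j^*/\lambda<u_j<2\lambda u_j^*$ for every $j$. Since $\Gamma=2\lambda^2$, the sets $S''$ are also pairwise disjoint. Thus each point lies in at most two of the $PM$ sets $S$.

Fix the random choices of the algorithm and run it on $f_0$ for $n\le PM/4$ evaluations. For at least half of the pairs $(B,t)$, no evaluation falls in $S$. On each corresponding function $f$, the algorithm makes the same evaluations and sees only values at most $-\epsilon$. Averaging over the random choices gives a pair for which $\Pr(r_n\ge\epsilon)\ge1/2$. Since $PM\ge2^{-D}\epsilon^{-d}N^\kappa$, the theorem follows. ∎

For $d>0$, Theorem 3 shows that the exponent $1/d$ in Theorem 2 is optimal and that its logarithmic factor cannot be dropped in general. For $d=0$ and $\kappa\ge1$, it gives a worst-case loss of at least $\exp(-O(n^{1/\kappa}\ln n))$. Exponential convergence is therefore impossible with seven quadratic models in five dimensions. The stretching exponent must also tend to zero as the number of models and the dimension grow.

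## 6. Conclusions

We extended the finite-time analysis of optimistic optimization from objectives that are locally close to a constant to objectives that are locally close to one of several unknown models. The switching may be arbitrary, and the algorithm needs no knowledge of the models or of the size of the remainder. For piecewise $C^\beta$ objectives, this recovers the optimal smooth rate up to logarithmic factors. In general, switching has an unavoidable polylogarithmic cost in the number of evaluations.

Several questions remain. The power of the logarithm is at most $km+4$ in our upper bound, while our lower bound gives $(k-1)/3$ in sufficiently high dimension. We do not know whether the dependence on $m$ is necessary, nor whether a logarithmic factor is needed for a minimum of globally $C^\beta$ functions. We have not proved a lower bound for $d<0$. Finally, the probe considers all colorings of its observations, and a computationally efficient replacement would be needed for applications.
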